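# Grafted Gradients Are Nearly Optimal for Private Convex Optimization in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Grafting gradient descent (Feng and Zhou, 2024) takes each coordinate of its search direction from a separately resampled part of the data. We show that such resampling, followed by rounding to one bit, is a nearly optimal privacy mechanism. This determines the cost of differential privacy in convex empirical risk minimization for every compact convex constraint set $K\subset\mathbb R^d$ and every norm bound on the gradients. Let $\Gamma$ be the smallest Gaussian width of $K$ among the coordinate systems in which all gradients lie in the Euclidean unit ball. Under $\rho$-zero-concentrated differential privacy with $\rho\le1$ and $n\gtrsim d/\sqrt\rho$ examples, the optimal excess risk is $\Gamma/(n\sqrt\rho)$ up to a factor $O(\sqrt{\ln 2d})$, and this factor cannot be reduced. The lower bound also covers approximate differential privacy and needs no symmetry of $K$. When the partial derivatives are bounded, our method evaluates only $\rho n^2/2$ of them.

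**Keywords:** stochastic optimization, grafting gradient, differential privacy, Gaussian width, lower bounds

## 1. Introduction

Training a model under a structural constraint leads to the empirical risk minimization (ERM) problem

$$\min_{x\in K}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where $K\subset\mathbb R^d$ is convex and $f_i$ is the convex loss of example $i$. Stochastic gradient descent (SGD) reads all $d$ coordinates of its direction from the same example. The grafting gradient descent (GGD) of Feng and Zhou (2024) resamples for every coordinate, and its cost is measured in partial derivatives.

The known guarantees for GGD differ from those of SGD only in their noise constants. Feng and Zhou close by looking for a further use of the resampling randomness, and by proposing a federated version in which clients send a few coordinates to a trusted server. A trusted server is also the setting of central differential privacy. This suggests two questions. What is the best accuracy of a private algorithm for a given constraint set and gradient bound? Does the randomness of grafting suffice to attain it? We answer both.

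### 1.1 Privacy and Geometry

**Norm balls.** Bassily et al. (2014) found the optimal private rate for Euclidean balls. Asi et al. (2021), Bassily et al. (2021) and Gopi et al. (2023) treat other norms, measuring the domain in a norm and the gradients in its dual. Their rates are nearly tight for $\ell_p$ with $1\le p\le2$.

**General constraint sets.** The closest earlier work is that of Talwar et al. (2014). Their upper bound is a Gaussian width multiplied by the square root of the range of a strongly convex mirror map. Su et al. (2023) give further width bounds, including a lower bound for strongly convex losses. To our knowledge, nearly matching bounds for every constraint set were not known, even for Euclidean Lipschitz losses.

**Linear queries.** Correlated Gaussian noise is nearly optimal for linear queries (Nikolov et al., 2013) and for unbiased mean estimation with $\ell_p$ error (Nikolov and Tang, 2024). For symmetric $K$, our quantity $\Gamma$ is the factorization constant that Dadush et al. (2018) relate to discrepancy within polylogarithmic factors. Lower bounds for estimation do not directly apply to optimization, because a good decision may be available without a good estimate.

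### 1.2 Coordinate Sampling

**Privacy from subsampling.** Sampling separately in each coordinate amplifies privacy (Chen et al., 2023; Xiao et al., 2023). Short answers computed from random examples reveal little (Blanc, 2023). Our privacy argument is an elementary instance of these ideas.

**Restricted gradients.** Acharya et al. (2021) study optimization from single coordinates or compressed gradients in $\ell_p$ geometries. Maiti et al. (2026) characterize fixed designs in linear bandits by an optimized Gaussian width.

### 1.3 Our Contributions

- We give a one-bit grafting method with private excess risk $O(\Gamma/(n\sqrt\rho))$ in every geometry. It needs neither smoothness nor a strongly convex mirror map.
- Our main theorem shows that no private algorithm, whatever its running time, improves this by more than $O(\sqrt{\ln2d})$ once $n\gtrsim d/\sqrt\rho$. For the two standard gradient bounds and small $\rho$, it extends to $n\gtrsim\sqrt{d/\rho}$ with the factor $O(\ln2d)$.
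- We show that the factor $\sqrt{\ln2d}$ is necessary, by finding the exact order of the private rate in $\ell_1$ geometry.
- As consequences, the Gaussian mechanism is nearly optimal for mean estimation in every norm, and our method uses a nearly minimal number of partial derivatives.

Section 2 fixes the setting and Section 3 describes the method. Sections 4 and 5 state the upper and lower bounds. Section 6 gives examples and Section 7 discusses limitations. The proofs are in the appendices.

## 2. Background and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_p$ for the unit $\ell_p$ ball and $g$ for a standard Gaussian vector. For matrices, $\|\cdot\|_{\rm op}$ is the operator norm, $\|\cdot\|_1$ the trace norm and $\langle\cdot,\cdot\rangle$ the trace inner product. The letters $c,C$ denote positive absolute constants.

Let $K$ be compact, convex and not a single point. Its support function and Gaussian width are

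$$h(u)=\max_{x\in K}\langle u,x\rangle,\qquad w(K)=\mathbb E\,h(g).$$

Restricting the maximum to two points gives

$$\operatorname{diam}K\le\sqrt{2\pi}\,w(K).\tag{1}$$

Let $\mathcal G$ be the unit ball of any norm on $\mathbb R^d$. We call $\mathcal G=\prod_j[-G_j,G_j]$ a *box*.

**Definition 1 (Data set)** *A data set is a list of convex functions $f_1,\dots,f_n$ on $\mathbb R^d$ whose subgradients lie in $\mathcal G$. We write $\nabla f_i$ for a fixed choice of subgradient and call its entries partial derivatives. The excess risk of a random output $\hat x\in K$ is $\mathbb Ef(\hat x)-\min_Kf$.*

**Definition 2 (Privacy)** *Let $P,P'$ be the output laws of an algorithm on two data sets that differ in one example. The algorithm is $\rho$-zCDP if always $D_\alpha(P\|P')\le\rho\alpha$ for all Rényi orders $\alpha>1$. It is $(\varepsilon,\delta)$-DP if always $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\eta$-stable if the total variation distance between $P$ and $P'$ is always at most $\eta$.*

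We use the following facts from Bun and Steinke (2016).

- An $(\varepsilon,0)$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- The parameter $\rho$ adds under adaptive composition, and becomes $r^2\rho$ when $r$ examples change.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Both notions of privacy imply stability, with $\eta=\sqrt{\rho/2}$ and $\eta=\varepsilon/2+\delta$ respectively.

**Definition 3 (Relative width)** *A positive definite matrix $A$ is admissible if $\mathcal G\subset A\mathbb B_2$. The width of $K$ relative to $\mathcal G$ is*

$$\Gamma=\Gamma(K,\mathcal G)=\inf\{w(AK):A\text{ is admissible}\}.$$

A linear change of variables leaves $\Gamma$ unchanged. By Jensen's inequality, the expectation of $h$ under a centered Gaussian law increases with the covariance. Hence $\Gamma=G\,w(K)$ when $\mathcal G=G\mathbb B_2$.

## 3. One-Bit Grafting Algorithm

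The method reads the data through a single operation. Given a point $x$ and a function $\phi:\mathcal G\to[-1,1]$, a *grafted bit* is produced in three steps:

- Draw a fresh uniform index $i\in\{1,\dots,n\}$.
- Draw $y\in\{-1,1\}$ with mean $\phi(\nabla f_i(x))/2$.
- Report $y$ and keep $i$ secret.

A toy example shows why the index must be fresh. Let $f_i(x)=\langle u_i,x\rangle$ for random sign vectors $u_i$, and round every coordinate as above. If all $d$ bits come from one example, they agree with it in about three quarters of the positions, which identifies it once $d\gg\ln n$. If the bits are grafted, their joint law depends only on the average of the $u_i$. Each bit has the same mean and variance in both cases.

We pair each bit with a symmetric random direction $z$ and a function $\phi_z$ such that

$$\mathbb E[\phi_z(v)\,z]=v\quad\text{for all }v\in\mathcal G.\tag{2}$$

**Option (a), for a box.** Draw a coordinate $j$ with probability $p_j$ and a uniform sign $\sigma$. Put $z=\sigma G_je_j/p_j$ and $\phi_z(v)=\sigma v_j/G_j$. A bit costs one partial derivative.

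**Option (b), for any $\mathcal G$.** For an admissible $A$, put $z=\sqrt{\pi/2}\,Ag$ and $\phi_z(v)=\|A^{-1}v\|\operatorname{sign}\langle A^{-1}v,g\rangle$. This is a Gaussian form of the halfspace randomizer of Duchi et al. (2018). The client computes its whole gradient and sends one bit.

> **Algorithm 1: One-Bit Grafting**
>
> **Input:** the number of bits $Q$, and option (a) or (b). **Initialize:** $\theta^0=0$.
>
> **for** $t=1,\dots,Q$ **do**
>
> 1. Draw $Q$ independent copies of $\zeta=3\sum_{s=t+1}^Qz'_s$, where the $z'_s$ are independent copies of $z$.
> 2. For each copy, maximize $\langle\theta^{t-1}+\zeta,x\rangle$ over $K$. Let $x^t$ be the average of the maximizers.
> 3. Draw a direction $z_t$ and obtain a grafted bit $y_t$ for $(x^t,\phi_{z_t})$.
> 4. Update $\theta^t=\theta^{t-1}-2y_tz_t$.
>
> **Output:** $\hat x=\frac1Q\sum_tx^t$.

With option (a), the method assembles grafted gradients one coordinate at a time and moves the iterate in between. Steps 1 and 2 are the perturbed leader of Kalai and Vempala (2005), in the random playout form of Rakhlin et al. (2012). They adapt the method to $K$ and play no part in privacy.

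## 4. Convergence Results for One-Bit Grafting

Privacy does not depend on how the bits are used.

**Theorem 4** *Any method that reads the data only through at most $Q$ grafted bits, chosen adaptively, is $(2Q/n^2)$-zCDP. This holds even if it publishes all bits and iterates.*

**Theorem 5** *There is an admissible $A$, depending only on $K$ and $\mathcal G$, for which Algorithm 1 with option (b) has excess risk at most $7\Gamma/\sqrt Q$. If $\mathcal G$ is a box and $Q\ge d\ln d$, there are probabilities $p_j$, depending only on $K$ and $\mathcal G$, for which option (a) has excess risk at most $16\Gamma/\sqrt Q$.*

A privacy budget therefore only tells the method when to stop.

**Corollary 6** *Let $Q=\lfloor\rho n^2/2\rfloor\ge1$. Algorithm 1 is $\rho$-zCDP, and with option (b) it satisfies*

$$\mathbb Ef(\hat x)-\min_Kf\le\frac{14\,\Gamma}{n\sqrt\rho}.$$

*For a box and $Q\ge d\ln d$, option (a) satisfies this bound with constant $32$ and evaluates $Q$ partial derivatives in total.*

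In the box case the total work is at most $\rho n/(2d)$ passes over the data. For $\varepsilon\le\ln(1/\delta)$, the choice $\rho=\varepsilon^2/(9\ln(1/\delta))$ gives $(\varepsilon,\delta)$-DP with excess risk $O(\Gamma\sqrt{\ln(1/\delta)}/(\varepsilon n))$.

## 5. Lower Bounds for All Private Algorithms

We now allow algorithms to see the losses in full and to compute without limit. The bounds hold even in the following *linear model*:

$$f(x)=f_0(x)+\frac1n\sum_{i=1}^n\langle u_i,x\rangle,\qquad u_i\in\mathcal G.\tag{3}$$

Here $f_0$ is a public convex function with subgradients in $\mathcal G$, and only the $u_i$ must be protected.

### 5.1 Main Result

**Theorem 7** *There are absolute constants $c,C>0$ such that the following hold for all $K$ and $\mathcal G$, both for Definition 1 and for the model (3).*

*(a) Let $0<\eta\le3/4$ and $n\ge Cd/\eta$. Every $\eta$-stable algorithm has, on some data set, excess risk at least*

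$$\frac{c\,\Gamma}{\eta n\sqrt{\ln2d}}.$$

*(b) Let $\mathcal G$ be a box or a Euclidean ball, $0<\rho\le10^{-4}$ and $n\ge C\sqrt{d/\rho}$. Every $\rho$-zCDP algorithm has, on some data set, excess risk at least $c\,\Gamma/(n\sqrt\rho\,\ln2d)$.*

Part (a) applies to $(\varepsilon,\delta)$-DP with $\eta=\varepsilon/2+\delta$. Together with Corollary 6, it gives the characterization.

**Corollary 8** *Let $\rho\le1$ and $n\ge Cd/\sqrt\rho$. The minimax excess risk $\mathcal R$ of $\rho$-zCDP algorithms satisfies*

$$\frac{c\,\Gamma}{n\sqrt{\rho\ln2d}}\le\mathcal R\le\frac{14\,\Gamma}{n\sqrt\rho}.$$

The proof has three parts. First, in nearly optimal coordinates, the average curvature of $h$ is spread along vectors of $\mathcal G$. Second, privacy leaves the sum of the data uncertain along those vectors. Third, we construct one convex objective that turns any such uncertainty into excess risk. The third part is the main difficulty, since an algorithm can choose from the data which directions to reveal.

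### 5.2 Consequences for Estimation and Complexity

**Corollary 9** *Let $K$ be the dual unit ball of a norm, $\eta\le3/4$ and $n\ge Cd/\eta$. Every $\eta$-stable estimator of the average of $u_1,\dots,u_n\in\mathcal G$ has worst-case expected error at least $c\,\Gamma/(\eta n\sqrt{\ln2d})$ in that norm.*

Adding the noise $\sqrt{2/\rho}\,Ag/n$ is $\rho$-zCDP and has expected error $\sqrt{2/\rho}\,w(AK)/n$. The Gaussian mechanism is thus optimal under zCDP within $O(\sqrt{\ln2d})$ in every norm, even among biased estimators.

**Corollary 10** *Let $\mathcal G$ be a box and $Q\ge Cd$. Suppose that an algorithm, private or not, evaluates at most $Q$ partial derivatives and has excess risk at most $\alpha$ on all data sets of all sizes. Then $\alpha\ge c\,\Gamma/(\sqrt Q\ln2d)$.*

Among guarantees that do not depend on $n$, dropping privacy thus saves at most a factor $O(\ln^22d)$ over option (a).

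## 6. Examples

Symmetry makes $\Gamma$ easy to compute.

**Proposition 11** *Suppose that the orthogonal symmetry groups of $K$ and of $\mathcal G$ each act irreducibly on $\mathbb R^d$. Then $\Gamma=G\,w(K)$, where $G=\max_{v\in\mathcal G}\|v\|$.*

| Constraint set $K$ | Gradient set $\mathcal G$ | Order of $\Gamma$ |
|---|---|---|
| arbitrary | $\mathbb B_2$ | $w(K)$ |
| $\mathbb B_p$, fixed $1<p\le\infty$ | $\mathbb B_q$ | $d^{\,1-1/p+\max(0,\,1/2-1/q)}$ |
| $\mathbb B_1$ | $\mathbb B_\infty$ | $\sqrt{d\ln2d}$ |
| trace norm ball in $\mathbb R^{m\times m}$ | entries in $[-1,1]$ | $m^{3/2}$ |

Table 1: Relative widths.

For dual exponents with $p>2$, the second row shows that the factor $d^{1-1/p}$ in the upper bound of Gopi et al. (2023) is necessary for large $n$, up to $\sqrt{\ln2d}$. In the last row, the Euclidean analysis of private SGD gives $m^2$ in place of $m^{3/2}$.

Both ends of Corollary 8 are attained. If $K$ is a segment and $\mathcal G=\mathbb B_2$, Theorem 7 in dimension one matches the upper bound. The lower bound is attained by choosing the coordinates adaptively.

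**Proposition 12** *Let $K=\mathbb B_1$, $\mathcal G=\mathbb B_\infty$, $\rho\le1$ and $n\ge Cd/\sqrt\rho$. Then $\mathcal R=\Theta(\sqrt d/(n\sqrt\rho))$, with absolute constants.*

Asi et al. (2021) obtained this dependence on $d$ up to logarithmic factors.

## 7. Conclusions and Discussions

One geometric quantity governs private convex ERM for all constraint sets and gradient norms, and resampling with one-bit rounding attains it.

Some condition on $n$ is necessary. For $K=\mathbb B_\infty$ and $\mathcal G=\mathbb B_1$, the width $\Gamma$ has order $d$ while the excess risk never exceeds $2$. The threshold in Theorem 7(a) is therefore optimal up to $\sqrt{\ln2d}$. We do not determine the rate below our thresholds. Under $(\varepsilon,\delta)$-DP, our bounds differ by a further factor $\sqrt{\ln(1/\delta)}$.

Our complexity counts accesses to the data. The server also solves $Q^2$ linear problems over $K$, and we do not study the cost of finding $A$. With backpropagation, one partial derivative may cost as much as a gradient, and the saving is then in communication only. We report no experiments.

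## Appendix A. Proofs of Theorems in Section 4

### A.1 Proof of Theorem 4

Condition on the earlier bits and on the method's data-independent randomness. This fixes $x$ and $\phi$. The next bit equals $1$ with probability

$$\frac12+\frac1{4n}\sum_i\phi(\nabla f_i(x))\in\Big[\frac14,\frac34\Big].$$

Replacing one example changes this by at most $1/(2n)$. The probability of either outcome therefore changes by a factor of at most $1+2/n$. Each bit is $(2/n,0)$-DP, hence $(2/n^2)$-zCDP, and composition finishes the proof. ∎

### A.2 Proof of Theorem 5

Define the convex functions $V_t(\theta)=\mathbb Eh(\theta+3\sum_{s=t+1}^Qz'_s)$. Then $V_Q=h$ and $V_{t-1}(\theta)=\mathbb EV_t(\theta+3z)$. The conditional mean $\bar x^t$ of $x^t$, given the first $t-1$ iterations, is a subgradient of $V_t$ at $\theta^{t-1}$. Hence

$$b(u)=V_t(\theta^{t-1}+u)-V_t(\theta^{t-1})-\langle\bar x^t,u\rangle$$

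is convex and nonnegative, with $b(0)=0$.

Condition on the past and on $x^t$. Given $z_t$, each value of $y_t$ has probability at most $3/4$. By symmetry of $z$ and convexity of $b$,

$$\mathbb Eb(-2y_tz_t)\le\tfrac32\mathbb Eb(2z)\le\mathbb Eb(3z)=V_{t-1}(\theta^{t-1})-V_t(\theta^{t-1}).$$

By (2), the conditional mean of $2y_tz_t$ is $\nabla f(x^t)$. Therefore

$$\mathbb EV_t(\theta^t)\le\mathbb EV_{t-1}(\theta^{t-1})-\mathbb E\langle\nabla f(x^t),\bar x^t\rangle.$$

Sum over $t$ and use $V_Q(\theta^Q)\ge\langle\theta^Q,x^*\rangle$ for a minimizer $x^*$. This gives $\sum_t\mathbb E\langle\nabla f(x^t),\bar x^t-x^*\rangle\le V_0(0)$.

The point $x^t$ averages $Q$ conditionally independent points of $K$. So for any admissible $A$,

$$\mathbb E\langle\nabla f(x^t),x^t-\bar x^t\rangle\le\mathbb E\|A(x^t-\bar x^t)\|\le\operatorname{diam}(AK)/\sqrt Q.$$

Convexity of $f$ and (1) now give

$$\mathbb Ef(\hat x)-f(x^*)\le\frac3Q\,\mathbb Eh\Big(\sum_{t=1}^Qz_t\Big)+\frac{\sqrt{2\pi}\,\Gamma}{\sqrt Q}.\tag{4}$$

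Choose an admissible $A$ with $w(AK)\le1.01\,\Gamma$. For option (b), the expectation in (4) is $\sqrt{\pi Q/2}\,w(AK)$, which gives the constant $7$.

For option (a), let $G=\operatorname{diag}(G_j)$ and $\Lambda=GA^{-2}G$. Then $s^\top\Lambda s\le1$ for all sign vectors $s$. The $\pi/2$ theorem (Nesterov, 1998), in its semidefinite dual form, states that such a positive semidefinite matrix satisfies $\Lambda\preceq\operatorname{diag}(\nu)$ for some $\nu$ with $\sum_j\nu_j\le\pi/2$. Put

$$p_j=\frac{\nu_j}{2\sum_l\nu_l}+\frac1{2d},\qquad\text{so that}\qquad\operatorname{diag}(G_j^2/p_j)\preceq\pi A^2.$$

Let $N_j$ count the draws of coordinate $j$, and let $M=\max_jN_j/(Qp_j)$. By Jensen's inequality, replacing the random signs by Gaussians costs a factor $\sqrt{\pi/2}$. Given the counts, the resulting Gaussian has covariance at most $\pi QMA^2$. Hence

$$\mathbb Eh\Big(\sum_tz_t\Big)\le\pi\sqrt{Q\,\mathbb EM/2}\;w(AK).$$

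With $\mu=Q/(2d)\le Qp_j$, the binomial moment generating function gives $\mathbb Ee^{\mu N_j/(Qp_j)}\le e^{(e-1)\mu}$. Thus $\mathbb EM\le e-1+(\ln d)/\mu\le e+1$. Substitution in (4) gives the constant $16$. ∎

Corollary 6 follows because $Q\ge\rho n^2/4$.

## Appendix B. Proofs of Theorems and Corollaries in Section 5

We first prove three lemmas. Write $w=w(K)$ and

$$h_a(u)=\mathbb Eh(u+\sqrt a\,g),\qquad H=\nabla^2h_1(0).$$

For $a>0$, the function $h_a$ is smooth and convex, and its gradients lie in $K$. Gaussian integration by parts and homogeneity give

$$\operatorname{tr}\nabla^2h_a(u)=\frac{\mathbb E\langle\nabla h(u+\sqrt a\,g),g\rangle}{\sqrt a}\le\frac w{\sqrt a},\qquad\operatorname{tr}H=w,\qquad\nabla^2h_a(0)=\frac H{\sqrt a}.\tag{5}$$

Let $\mathcal E=\{v:v^\top\Lambda_0v\le1\}$ be the ellipsoid of least volume containing $\mathcal G$. John's theorem gives $\mathcal E\subset\sqrt d\,\mathcal G$. Fix $\beta=10^{-3}$.

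**Lemma 13** *After an invertible linear change of variables, $\mathcal G\subset\mathbb B_2\subset\beta^{-1/2}\mathcal E$ and $w\ge\Gamma$. Moreover, some $\Xi\in\operatorname{conv}\{vv^\top:v\in\mathcal G\}$ satisfies $\|\Xi-H/w\|_1\le2\beta$.*

**Proof** Let $\mathcal L=\{\Lambda\succeq0:v^\top\Lambda v\le1\text{ for all }v\in\mathcal G\}$. Minimize $\mathbb Eh(\Lambda^{-1/2}g)$ over the compact convex set $\beta\Lambda_0+(1-\beta)\mathcal L\subset\mathcal L$. Change variables so that the minimizer is $I$. This gives both inclusions and $w\ge\Gamma$.

Differentiating the Gaussian density shows that the objective has gradient $-H/2$ at $I$. Optimality therefore gives $(1-\beta)\langle H,\Lambda\rangle\le w$ for every $\Lambda\in\mathcal L$.

It follows that $(1-\beta)H/w\preceq\Xi$ for some $\Xi$ in the stated convex hull. Otherwise we could strictly separate $(1-\beta)H/w$ from the closed convex set of matrices dominated by such a $\Xi$. The separating matrix would be positive semidefinite, and after scaling it would be a member of $\mathcal L$ violating the last inequality. Since $\operatorname{tr}\Xi\le1$, we conclude that $\|\Xi-H/w\|_1\le\operatorname{tr}\Xi-(1-\beta)+\beta\le2\beta$. ∎

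The next lemma says that smoothing at scale $\sqrt{\ln2d}$ makes the Hessian nearly constant in trace norm.

**Lemma 14** *If $\lambda\ge20$ and $0<a\le2$, then*

$$\mathbb E\big\|\nabla^2h_{\lambda^2-a}(\sqrt a\,g)-H/\lambda\big\|_1\le\frac{7w\sqrt{\ln2d}}{\lambda^2}.$$

**Proof** Put $M(x)=\nabla^2h_{\lambda^2/2}(\lambda x/\sqrt2)$. By (5), $\|M(x)\|_1\le\sqrt2\,w/\lambda$ and $\mathbb EM(g)=H/\lambda$. Let $\varrho=\sqrt{2a}/\lambda\le2/\lambda$, and define

$$TU(x)=\mathbb EU\big(\varrho x+\sqrt{1-\varrho^2}\,g\big).$$

The operator $T$ is self-adjoint for the Gaussian measure, and $TM(x)=\nabla^2h_{\lambda^2-a}(\sqrt a\,x)$. Let $U(x)$ be the matrix sign of $TM(x)-H/\lambda$. The quantity to be bounded equals

$$\mathbb E\langle M(g),TU(g)-\mathbb EU(g)\rangle\le\frac{\sqrt2\,w}\lambda\,\mathbb E\|TU(g)-\mathbb EU(g)\|_{\rm op}.\tag{6}$$

The derivatives of $TU$ are

$$\partial_jTU(x)=\frac\varrho{\sqrt{1-\varrho^2}}\,\mathbb E\big[g_jU(\varrho x+\sqrt{1-\varrho^2}\,g)\big].$$

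Since $\|U\|_{\rm op}\le1$, Bessel's inequality applied to $Uv$ for each vector $v$ gives $\sum_j(\partial_jTU)^2\preceq\varrho^2I/(1-\varrho^2)$.

We use two standard inequalities. The Maurey–Pisier inequality (Pisier, 1986) states that, for a smooth map $V$ into a normed space and an independent copy $g'$ of $g$,

$$\mathbb E\|V(g)-\mathbb EV(g)\|\le\frac\pi2\,\mathbb E\Big\|\sum_jg'_j\partial_jV(g)\Big\|.$$

For fixed symmetric $d\times d$ matrices, $\mathbb E\|\sum_jg'_jB_j\|_{\rm op}\le(2\ln(2d)\|\sum_jB_j^2\|_{\rm op})^{1/2}$ (Tropp, 2015). Hence (6) is at most

$$\frac{\pi w\sqrt{\ln2d}}\lambda\cdot\frac\varrho{\sqrt{1-\varrho^2}}\le\frac{7w\sqrt{\ln2d}}{\lambda^2}.\qquad∎$$

Now let $\vartheta$ be a standard Gaussian vector and $Y$ any observation jointly distributed with it. For an independent Brownian motion $W'$, put

$$\Theta_t=t\vartheta+W'_t,\qquad m_t=\mathbb E[\vartheta\mid Y,\Theta_t],\qquad\Sigma_t=\operatorname{Cov}(\vartheta\mid Y,\Theta_t).$$

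This is the stochastic localization of Eldan (2013), applied to the posterior. Observing the whole path of $\Theta$ up to time $t$ gives the same posterior as observing $\Theta_t$. By the filtering equation (Liptser and Shiryaev, 2001), $W_t=\Theta_t-\int_0^tm_s\,ds$ is a Brownian motion in the observation filtration. It is independent of $Y$, and $dm_t=\Sigma_t\,dW_t$.

**Lemma 15** *For each $\kappa\in(0,1]$ there is a convex $\Phi:\mathbb R^d\to\mathbb R$, depending only on $K$ and $\kappa$, with all subgradients in $K$ and the following property. If $Y$ satisfies*

$$\mathbb E\langle H,\Sigma_t(I+\Sigma_t)^{-1}\rangle\ge\kappa w\quad\text{for all }t\in[0,1],\tag{7}$$

*then*

$$\mathbb E\Phi(\vartheta)-\mathbb E\Phi(m_0)\ge\frac{\kappa^3w}{224\sqrt{\ln2d}}.$$

**Proof** Put $s=\kappa/2$ and $\lambda=28\sqrt{\ln2d}/\kappa\ge20$. Let $F=h_{\lambda^2-1-s^2}$ and $F_1(u)=\mathbb EF(u+sg)$. Define

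$$\omega(u)=\mathbb E\|\nabla^2F(u+sg)-H/\lambda\|_1,$$

$$\Phi(v)=\sup_u\big\{F_1(u)+\langle\nabla F_1(u),v-u\rangle-s\,\omega(u)\big\}.$$

Thus each tangent plane of $F_1$ is lowered according to how atypical the nearby curvature is. The function $\Phi$ is convex and finite, because $\Phi\le F_1$. Its subgradients lie in $K$, because all the slopes do.

Lemma 14 with $a=1+s^2$ gives $\mathbb E\omega(\vartheta)\le\kappa w/(4\lambda)$. Taking $u=v=\vartheta$ and using $F_1\ge F$, we obtain

$$\mathbb E\Phi(\vartheta)\ge\mathbb EF(\vartheta)-\frac{s\kappa w}{4\lambda}.\tag{8}$$

To bound $\Phi(m_0)$, fix $u$ and put $X=\nabla F(u+sW_1)$. Itô's formula gives

$$X=\nabla F_1(u)+s\int_0^1M_t\,dW_t,\qquad M_t=\mathbb E[\nabla^2F(u+sW_1)\mid W_t]\succeq0.$$

We also have

$$m_1-u-sW_1=m_0-u+\int_0^1(\Sigma_t-sI)\,dW_t.$$

By convexity, $F(m_1)\ge F(u+sW_1)+\langle X,m_1-u-sW_1\rangle$. Both stochastic integrals are square integrable, so the Itô isometry yields

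$$\mathbb E[F(m_1)\mid Y]\ge F_1(u)+\langle\nabla F_1(u),m_0-u\rangle+s\int_0^1\mathbb E[\langle M_t,\Sigma_t-sI\rangle\mid Y]\,dt.$$

Put $N_t=\Sigma_t(I+\Sigma_t)^{-1}$. Then $N_t\preceq\Sigma_t$ and $\|N_t-sI\|_{\rm op}\le1$. Since $M_t\succeq0$,

$$\langle M_t,\Sigma_t-sI\rangle\ge\langle M_t,N_t-sI\rangle\ge\langle H/\lambda,N_t-sI\rangle-\|M_t-H/\lambda\|_1.$$

Jensen's inequality and the independence of $W$ and $Y$ give $\mathbb E[\|M_t-H/\lambda\|_1\mid Y]\le\omega(u)$. Take the supremum over a countable dense set of $u$, which suffices by continuity. We get

$$\mathbb E[F(m_1)\mid Y]\ge\Phi(m_0)+\frac s\lambda\int_0^1\mathbb E[\langle H,N_t-sI\rangle\mid Y]\,dt.$$

Now use (7) and $\mathbb EF(m_1)\le\mathbb EF(\vartheta)$ to obtain

$$\mathbb E\Phi(m_0)\le\mathbb EF(\vartheta)-\frac{s\kappa w}{2\lambda}.$$

Subtracting this from (8) leaves $s\kappa w/(4\lambda)$, as claimed. ∎

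### B.1 Proof of Theorem 7

Use the coordinates of Lemma 13, and translate so that $0\in K$. By (1), $D=\max_{x\in K}\|x\|\le\sqrt{2\pi}\,w$. Let $C_1$ be a large absolute constant, fixed in Step 5.

**Step 1: The private vectors.** We choose random vectors $\xi_1,\dots,\xi_k$ and parameters $r,\tau,L,R$.

*For (a)*, put $k=10^6d$, $r=\lfloor3/(4\eta)\rfloor$, $\tau=L=1$ and $R=C_1d$. The empirical second moment of $k$ samples from a law on $\mathcal G$ with second moment $\Xi$ has expected Frobenius error at most $1/\sqrt k$. Its expected trace norm error is then at most $\sqrt{d/k}=\beta$. So we can fix $v_1,\dots,v_k\in\mathcal G$ with

$$\Big\|\frac1k\sum_iv_iv_i^\top-H/w\Big\|_1\le3\beta.\tag{9}$$

Let $\xi_i=\sigma_iv_i$ for independent uniform signs $\sigma_i$.

*For (b)*, put $k=\lceil4\sqrt d\rceil$, $r=\lfloor1/(100\sqrt\rho)\rfloor$, $\tau=200$, $L=C_1\sqrt{\ln2d}$ and $R=L\sqrt d$. Let $\xi_i=\Xi^{1/2}(g_0+g_i)$ for independent standard Gaussian vectors $g_0,\dots,g_k$.

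In both cases $r\ge1$. For large enough $C$, the hypothesis on $n$ gives $n\ge2r(k+2R/L)$.

**Step 2: The data set.** Let $\vartheta$ be a standard Gaussian vector independent of the $\xi_i$, and put

$$S=\sum_i\xi_i,\qquad\theta=\tau\vartheta,\qquad Z=S-\theta.$$

Take $\Phi$ from Lemma 15 with $\kappa=1/(64\tau^2)$, and define

$$\Psi(u)=\tau\Phi(u/\tau),\qquad\psi(x)=\max_{u\in R\mathcal G}\{\langle u,x\rangle-\Psi(u)\}.$$

Let $\bar\xi_i=\xi_i$ if $\xi_i\in L\mathcal G$, and $\bar\xi_i=0$ otherwise. Let $\bar Z=Z$ if $Z\in(kL+R)\mathcal G$, and $\bar Z=0$ otherwise. In the model (3), take

$$f_0(x)=\frac r{nL}\big(\psi(x)+\langle\bar Z,x\rangle\big).$$

Let the list $u_1,\dots,u_n$ consist of $r$ copies of each $-\bar\xi_i/L$, followed by zeros.

The subgradients of $f_0$ lie in $\mathcal G/2$, and at least $n/2$ positions are filled by the final zeros. Sharing $nf_0$ equally among those positions gives a data set as in Definition 1. In either model, for fixed $Z$, changing one $\xi_i$ changes at most $r$ examples.

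Let $\hat x$ be the algorithm's output, and put $Y=(Z,\hat x)$. Fix $t\in[0,1]$ and write

$$\mathcal Y=(Y,\Theta_t),\qquad\Omega=\operatorname{Cov}(S\mid\mathcal Y)=\tau^2\Sigma_t,\qquad B=(I+\Omega)^{-1}.$$

Since $\Sigma_t(I+\Sigma_t)^{-1}\succeq\tau^{-2}(I-B)$, condition (7) will follow from

$$\mathbb E\langle H/w,I-B\rangle\ge1/64.\tag{10}$$

Observing $\mathcal Y$ is equivalent to observing the pair $(Z,\;tS/\tau+W'_t)$ and then $\hat x$. Given the $\xi_i$, this pair is Gaussian. Shifting $S$ by $v$ moves it by a squared Mahalanobis distance of

$$(1+t)\|v\|^2/\tau^2\le2\|v\|^2/\tau^2.\tag{11}$$

Given the pair and the $\xi_i$, the law of $\hat x$ depends only on the data set.

**Step 3: Proof of (10) in case (a).** Fix the signs $\sigma_{-i}$ other than $\sigma_i$, and let $p_\pm$ be the densities of $\mathcal Y$ given $\sigma_i=\pm1$. By (11), the two Gaussian pairs have overlap at least $2\Pr(N(0,1)>\sqrt2)>0.157$. Given the pair, the two laws of $\hat x$ have overlap at least $1-r\eta\ge1/4$. Therefore

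$$\mathbb E\operatorname{Var}(\sigma_i\mid\mathcal Y,\sigma_{-i})=\mathbb E\int\frac{2p_+p_-}{p_++p_-}\ge\mathbb E\int\min(p_+,p_-)\ge0.039.$$

Let $q_i=\mathbb E[\operatorname{Var}(\sigma_i\mid\mathcal Y,\sigma_{-i})\mid\mathcal Y]\in[0,1]$. The law of total covariance gives $\Omega\succeq q_iv_iv_i^\top$, and so

$$v_i^\top(I-B)v_i\ge\frac{q_i\|v_i\|^4}{1+q_i\|v_i\|^2}\ge\frac{q_i\|v_i\|^4}2.$$

By (9) and Jensen's inequality, the average of $\|v_i\|^4$ is at least $(1-3\beta)^2$. Averaging over $i$ and using (9) again,

$$\mathbb E\langle H/w,I-B\rangle\ge0.0195(1-3\beta)^2-3\beta>1/64.$$

**Step 4: Proof of (10) in case (b).** We use a fingerprinting argument in the style of Dwork et al. (2015). Put $\Delta_i=\xi_i-(S-\xi_i)/k$. A covariance computation shows that $\Delta_i\sim N(0,(1+1/k)\Xi)$ and that it is independent of $\xi_{-i}$. Also $\sum_i\Delta_i=S/k$. With $m=\mathbb E[S\mid\mathcal Y]$ and $T_i=\langle B(S-m),\Delta_i\rangle$, we have

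$$\frac1k\sum_i\mathbb ET_i=\frac{\mathbb E\operatorname{tr}(B\Omega)}{k^2}\le\frac d{k^2}\le\frac1{16}.\tag{12}$$

Write $T_i=\langle\zeta_i,\Delta_i\rangle+\langle B\Delta_i,\Delta_i\rangle$, where $\zeta_i=B(S-\Delta_i-m)$ is a function of $(\mathcal Y,\xi_{-i})$. Define $T'_i$ by keeping $\zeta_i$ and $B$ and replacing $\Delta_i$ with an independent copy $\Delta'_i$. Then $\mathbb ET'_i\ge\mathbb E\langle\Xi,B\rangle$.

Since $B\Omega B\preceq I/4$ and $\mathbb E\|\Delta_i\|^2\le2$, we have $\mathbb E\zeta_i^\top\Xi\zeta_i\le9/2$. The cross term in $(T'_i)^2$ is odd in $\Delta'_i$, so

$$\mathbb E(T'_i)^2\le2\,\mathbb E\zeta_i^\top\Xi\zeta_i+\mathbb E\|\Delta'_i\|^4\le9+12<25.$$

Let $\chi^2$ be the chi-square divergence of the law of $(\Delta_i,\xi_{-i},\mathcal Y)$ from that of $(\Delta'_i,\xi_{-i},\mathcal Y)$. By convexity, it is at most the average divergence between the laws of $\mathcal Y$ under two independent values of $\Delta_i$, given $\xi_{-i}$. Group privacy at Rényi order two and (11) give

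$$1+\chi^2\le e^{2r^2\rho}\,\mathbb Ee^{2\|\Delta_i-\Delta'_i\|^2/\tau^2}\le e^{2r^2\rho+16/\tau^2}\le e^{0.0006}.$$

Here we used that $\Delta_i-\Delta'_i$ is Gaussian with covariance of trace at most $4$. Thus $\chi\le1/40$, and the Cauchy–Schwarz inequality gives $|\mathbb ET_i-\mathbb ET'_i|\le1/8$. By (12), $\mathbb E\langle\Xi,B\rangle\le3/16$. The left side of (10) is therefore at least $13/16-2\beta$.

**Step 5: The excess risk.** In both cases Lemma 15 now applies. For an absolute $c_0>0$ that does not depend on $C_1$, it gives

$$\mathbb E\Psi(\theta)-\mathbb E\Psi(\mathbb E[\theta\mid Y])\ge\gamma:=c_0w/\sqrt{\ln2d}.$$

Let $E$ be the event that $\theta\in R\mathcal G$ and all $\xi_i\in L\mathcal G$, and let $p_0=1-\Pr(E)$. Put $\bar\theta=\theta\mathbf 1_E$ and $\bar m=\mathbb E[\bar\theta\mid Y]\in R\mathcal G$, and define

$$J=\psi(\hat x)-\langle\bar\theta,\hat x\rangle+\Psi(\bar\theta).$$

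We have $\psi(\hat x)\ge\langle\bar m,\hat x\rangle-\Psi(\bar m)$, the output $\hat x$ is a function of $Y$, and $\Psi$ is $D$-Lipschitz. Hence

$$\mathbb EJ\ge\mathbb E\Psi(\bar\theta)-\mathbb E\Psi(\bar m)\ge\gamma-2D\,\mathbb E\|\theta-\bar\theta\|\ge\gamma-2D\tau\sqrt{dp_0}.$$

On $E$, the objective is $f(x)=\frac r{nL}(\psi(x)-\langle\theta,x\rangle)$. Any $x_\theta\in\partial\Psi(\theta)$ lies in $K$ and satisfies $\psi(x_\theta)-\langle\theta,x_\theta\rangle\le-\Psi(\theta)$. Thus $f(\hat x)-\min_Kf\ge rJ/(nL)$ on $E$. Outside $E$, we have $J=\psi(\hat x)+\Psi(0)\le2DR$. Consequently

$$\mathbb E\big[f(\hat x)-\min_Kf\big]\ge\frac r{nL}\Big(\gamma-2D\tau\sqrt{dp_0}-2DRp_0\Big).\tag{13}$$

It remains to bound $p_0$. In case (a), $\mathcal G\supset\sqrt{\beta/d}\,\mathbb B_2$, so $p_0\le\Pr(\|g\|>C_1\sqrt{\beta d})$.

In case (b), return to the original coordinates, where $\theta$ has covariance at most $\tau^2\Lambda_0^{-1}/\beta$. For a box, $\Lambda_0^{-1}=\operatorname{diag}(dG_j^2)$. The variables $\xi_{ij}/G_j$ and $\theta_j/G_j$ then have variances at most $2$ and $\tau^2d/\beta$. For a ball of radius $G$, the same numbers bound $\mathbb E\|\xi_i/G\|^2$ and $\mathbb E\|\theta/G\|^2$.

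In all cases, Gaussian tail bounds and a union bound give $p_0\le(2d)^{-cC_1^2}$ for large $C_1$. Since $D\le\sqrt{2\pi}\,w$, an absolute choice of $C_1$ makes the bracket in (13) at least $\gamma/2$. Finally, $w\ge\Gamma$, with $r\ge3/(8\eta)$ in case (a) and $r\ge1/(200\sqrt\rho)$ in case (b). Some realization of the data set has excess risk at least the average, which proves both parts. ∎

Corollary 8 follows by taking $\eta=\sqrt{\rho/2}$.

### B.2 Proof of Corollary 9

Given an estimate $\hat u$ of the average $\bar u$ in (3), minimize $f_0(x)+\langle\hat u,x\rangle$ over $K$. This preserves stability. Its excess risk is at most $2\,\mathbb Eh(\hat u-\bar u)$, and $h$ is the given norm. Apply Theorem 7(a). ∎

### B.3 Proof of Corollary 10

Choose $n$ so that $\rho=2Q/n^2\le10^{-4}$, and take an instance of (3). For $l\le N$ and $j\le d$, let $y_{lj}$ be independent grafted bits of the linear losses, with $\phi(v)=v_j/G_j$. The functions

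$$\tilde f_l(x)=\frac13\Big(f_0(x)+2\sum_jG_jy_{lj}x_j\Big)$$

form a valid data set of size $N$, and each has expectation $f/3$.

Run the algorithm on this data set, drawing each bit when it is first needed. By Theorem 4, the result is $\rho$-zCDP with respect to the $u_i$. Its excess risk for $f$ is at most $3\alpha+2(\sum_jG_j^2)^{1/2}\operatorname{diam}(K)/\sqrt N$. Apply Theorem 7(b) with $n\sqrt\rho=\sqrt{2Q}$, and let $N\to\infty$. ∎

## Appendix C. Proofs of Propositions in Section 6

### C.1 Proof of Proposition 11

The matrix $GI$ is admissible. Conversely, let $A$ be admissible. Averaging $\|A^{-1}v\|^2\le1$ over the orbit of a longest vector of $\mathcal G$ gives $G^2\operatorname{tr}(A^{-2})/d\le1$. Jensen's inequality then gives $\operatorname{tr}A\ge Gd$. The symmetry of $K$ forces $H=(w(K)/d)I$. Hence

$$w(AK)\ge\mathbb E\langle\nabla h(g),Ag\rangle=\langle H,A\rangle\ge G\,w(K).\qquad∎$$

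### C.2 Proof of Proposition 12

The lower bound is Corollary 8 with $\Gamma=\Theta(\sqrt{d\ln2d})$.

For the upper bound we use the implicitly normalized forecaster of Audibert and Bubeck (2009); see also Bubeck and Cesa-Bianchi (2012). It plays $N$ arms with losses in $[0,1]$ that may depend on the past. Over $Q$ rounds, its expected regret against each fixed arm is at most $C\sqrt{NQ}$.

Take the $2d$ vertices of $\mathbb B_1$ as arms, and let $x^t$ be the mean of the forecaster's current distribution. When it draws the vertex $a$, obtain a grafted bit $y$ at $x^t$ with $\phi(v)=\langle v,a\rangle$, and report the loss $(1+y)/2$. Arm $a$ has conditional mean loss $\frac12+\frac14\langle\nabla f(x^t),a\rangle$.

Since $x^*$ is a convex combination of vertices,

$$\sum_t\mathbb E\langle\nabla f(x^t),x^t-x^*\rangle\le4C\sqrt{2dQ}.$$

The average iterate therefore has excess risk $O(\sqrt{d/Q})$. Take $Q=\lfloor\rho n^2/2\rfloor$ and apply Theorem 4. ∎
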